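\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{A short proof of exact ensemble controllability for neural
differential equations via interpolation on hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a differential equation whose right-hand side is the sum of a
linear term and a $\tanh$ network of depth at least two. A theorem of Gugat
states that, in dimension $d\geq 3$, one control steers $N$ distinct initial
states exactly to $N$ distinct targets. The first two layers have the widths
$2d$ and $2N$, only the outer matrix of the second layer depends on time, and
the control satisfies an a priori bound.

We give a short, self-contained proof, which works for all $d\geq 2$ and yields
smooth controls and an explicit constant. Each state moves first in one
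hyperplane and then in another. On these hyperplanes the neurons that act on
it are constant, so the control is obtained by inverting two fixed
$N\times N$ matrices.
\end{abstract}

\section{Introduction}

In the control-theoretic model of supervised learning, the data are the initial
states of a differential equation and the parameters of the network are the
controls. All data have to reach their targets under the same control. We study
this problem for the system
\begin{equation}\label{ode}
y'(t)=L\,y(t)+F(t,y(t)),\qquad t\in[0,T],
\end{equation}
where $L\in\mathbb{R}^{d\times d}$ and $F$ is a neural network. The system is
called \emph{exactly ensemble controllable} if for any $N$ distinct initial
states and any $N$ distinct targets there is one choice of the parameters of $F$
that steers the $j$-th initial state to the $j$-th target at the time $T$, for
all $j$.

For systems without drift, several results of this type are available. In
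\cite{CLT}, finite ensembles are controlled by means of the Chow--Rashevskii
theorem. For ReLU networks, explicit piecewise constant controls are
constructed in \cite{RZ} and \cite{AHZ}. In \cite{ALZ}, exact controllability
is shown with $2N$ ReLU neurons, constant weights and biases that are affine in
time. In \cite{LLZ}, autonomous networks of sufficiently large width are
treated by approximation and the Brouwer degree.

Our subject is the main result of Gugat \cite[Theorem 3]{Gugat}, which allows
for a drift and prescribes both the widths and the time dependence of the
network. It concerns networks of depth $d_e$ of the form
\begin{equation}\label{net}
F=F^{(d_e)}\circ\dots\circ F^{(1)},\qquad
F^{(i)}(y)=W^{(i)}\tanh\big(A^{(i)}y+b^{(i)}\big),
\end{equation}
where $\tanh$ acts on each component and the parameters may depend on $t$. The
width of the $i$-th layer is the number of columns of $W^{(i)}$. The theorem
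states that for $d\geq3$ and $d_e\geq2$ the system is exactly ensemble
controllable with the widths $2d$ and $2N$ in the first two layers. Moreover,
$W^{(2)}$ is continuously differentiable in $t$, the other parameters of these
layers are constant, and the controls are bounded in terms of the $C^1$-norm of
suitably chosen disjoint trajectories.

The proof in \cite{Gugat} takes disjoint trajectories in general position,
centres a localized kernel at each moving state, and solves an interpolation
problem for the velocities at each time. Written in the form (\ref{net}), that
construction has $2d$ first-layer neurons for each of the $N$ kernels, and
their biases move with the trajectories. It is carried out for $d_e=2$.

We prove the theorem with the stated widths, constant biases and any depth
$d_e\geq2$ (see Theorem \ref{main} in Section \ref{sec:exact}). Our proof needs
no localized kernels, no general position argument for curves and no inverse of
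a time-dependent matrix. It rests on the following observation. A function of
$a\cdot y$ does not change while $y$ moves in a hyperplane orthogonal to $a$.
Hence a Lagrange basis made of such functions remains a Lagrange basis while
the nodes move in these hyperplanes. One basis serves the initial states, a
second one serves the targets, and a convex combination passes from the first
to the second.

Three ideas are taken from earlier work. The reduction to the interpolation of
velocities is from \cite{Gugat}. The motion in two phases, each with a frozen
coordinate, is from \cite[Theorem 1]{AHZ}, which builds on \cite{RZ} and is the
closest predecessor of our argument. There the inner weights jump between the
phases. Interpolation by projecting the nodes to a line and using steep
sigmoids is classical, see for example \cite{Sontag} and \cite{HB}. Our
contribution is to combine these ideas into a closed formula for the control.
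No result from these papers is used in the proofs.

Section \ref{sec:aux} contains two elementary lemmas. In Section
\ref{sec:interp} they yield the Lagrange basis, and in Section \ref{sec:exact}
we deduce the controllability theorem. Section \ref{sec:exa} gives the control
for two states that change places.

\section{Auxiliary results on directions and $\tanh$ matrices}
\label{sec:aux}

For a vector or a matrix, $\|\cdot\|_\infty$ denotes the largest modulus of an
entry, and $\|\cdot\|_2$ denotes the Euclidean or the spectral norm. For
$\Delta>0$, we call $z^1,\dots,z^N\in\mathbb{R}^d$ \emph{$\Delta$-separated} if
$\|z^j-z^k\|_\infty\geq\Delta$ for $j\neq k$. A \emph{unit cube} is a product
of $d$ intervals of length one.

The first lemma provides a direction in which separated points remain
separated.

\begin{lem}\label{direction}
Let $z^1,\dots,z^N\in\mathbb{R}^d$ be $\Delta$-separated. Then every unit cube
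$Q$ contains a vector $a$ such that
$|a\cdot(z^j-z^k)|\geq\Delta/N^2$ for all $j\neq k$.
\end{lem}

\noindent\textbf{Proof:}
Fix $j<k$ and choose $i$ with $|z^j_i-z^k_i|\geq\Delta$. If the other
components of $a$ are fixed, the inequality fails only for $a_i$ in an interval
of length at most $2/N^2$. So it fails on a subset of $Q$ of volume at most
$2/N^2$. The $N(N-1)/2$ subsets obtained in this way have total volume less
than one and cannot cover $Q$. \hfill$\Box$

\medskip
The second lemma concerns interpolation on the real line.

\begin{lem}\label{matrix}
Let $s_1,\dots,s_N\in\mathbb{R}$ satisfy $|s_j-s_k|\geq N+1$ for $j\neq k$.
Then the matrix $P$ with the entries $P_{kj}=\tanh(s_j-s_k+1)$ is invertible
and $\|P^{-1}\|_2\leq4$.
\end{lem}

\noindent\textbf{Proof:}
For $j\neq k$ and $u=|s_j-s_k|$ we have
\[
0<P_{jk}+P_{kj}=\tanh(u+1)-\tanh(u-1)<1-\tanh N=\frac{2}{e^{2N}+1}<\frac1N .
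\]
Since $P_{jj}=\tanh 1>\frac34$, for all $c\in\mathbb{R}^N$ we obtain
\[
c^\top Pc\;\geq\;\frac34\|c\|_2^2-\frac1N\sum_{j<k}\frac{c_j^2+c_k^2}{2}
\;\geq\;\frac14\|c\|_2^2 .
\]
Hence $\|Pc\|_2\geq\frac14\|c\|_2$. \hfill$\Box$

\section{Neural interpolation on parallel hyperplanes}
\label{sec:interp}

We now construct a Lagrange basis from one neuron in the first layer and $N$
neurons in the second. For $M\geq0$ and $\Delta>0$ put
\begin{equation}\label{const}
R=1+2dM,\qquad \gamma=\frac{3N^2(N+1)}{\Delta},
\end{equation}
and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb{R}^N$.

\begin{thm}\label{interp}
Let $z^1,\dots,z^N\in[-M,M]^d$ be $\Delta$-separated, let $Q\subset[-2,2]^d$ be
a unit cube, and take $a\in Q$ as in Lemma \ref{direction}. Define
\[
f(y)=R\tanh\Big(\frac{a\cdot y}{R}\Big),\qquad
\varphi(y)=\Big(\tanh\big(\gamma f(y)-\gamma f(z^k)+1\big)\Big)_{k=1}^N .
\]
Then the matrix $P$ with the columns $\varphi(z^1),\dots,\varphi(z^N)$ is
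invertible, we have $\|P^{-1}\|_2\leq4$, and
\begin{equation}\label{lagrange}
P^{-1}\varphi(y)=e_j\qquad\mbox{whenever}\quad a\cdot y=a\cdot z^j .
\end{equation}
\end{thm}

\noindent\textbf{Proof:}
We have $|a\cdot z^j|\leq R$, and $\tanh'\geq\frac13$ on $[-1,1]$. Thus the
numbers $s_j=\gamma f(z^j)$ satisfy $|s_j-s_k|\geq\gamma\Delta/(3N^2)=N+1$ for
$j\neq k$, and Lemma \ref{matrix} applies to $P$. If $a\cdot y=a\cdot z^j$,
then $\varphi(y)=\varphi(z^j)=Pe_j$. \hfill$\Box$

\section{Exact ensemble control}
\label{sec:exact}

As in the proof in \cite{Gugat}, trajectories $y^1,\dots,y^N$ are called
\emph{pairwise disjoint} if $y^j(t)\neq y^k(t)$ for all $t\in[0,T]$ and
$j\neq k$. We write
$\|y\|_{C^1([0,T])}=\max_t\|y(t)\|_\infty+\max_t\|y'(t)\|_\infty$.
The following theorem is the main result.

\begin{thm}\label{main}
Let $d\geq2$, $d_e\geq2$, $T>0$ and $L\in\mathbb{R}^{d\times d}$. Let $N$
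distinct initial states $y_0^1,\dots,y_0^N$ and $N$ distinct targets
$y_T^1,\dots,y_T^N$ in $\mathbb{R}^d$ be given, and choose $\Delta>0$ such that
each of the two families is $\Delta$-separated.

Then there are pairwise disjoint $C^\infty$ trajectories $y^1,\dots,y^N$ and a
network (\ref{net}) of depth $d_e$ with the following properties.
\begin{enumerate}
\item The solution of (\ref{ode}) with the initial state $y_0^j$ is $y^j$, and
$y^j(T)=y_T^j$, for all $j\in\{1,\dots,N\}$.
\item The matrix $W^{(1)}$ has $2d$ columns and $W^{(2)}$ has $2N$ columns.
The matrix $W^{(2)}$ is a $C^\infty$ function of $t$, and all other parameters
are constant.
\item For any norm on the space of the parameters and all $t\in[0,T]$ we have
\begin{equation}\label{apriori}
\big\|\big(W^{(i)}(t),A^{(i)},b^{(i)}\big)_{i=1}^{d_e}\big\|
\leq C_N\Big(1+\max_{j}\|y^j\|_{C^1([0,T])}\Big),
\end{equation}
where $C_N$ depends only on $N$, $d$, $d_e$, $L$, $\Delta$ and the norm.
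\end{enumerate}
\end{thm}

\begin{rem}
In \cite{Gugat}, the a priori bound is written for
$(W(t),h_1,h_2,\gamma_1,\gamma_2)$, where $\gamma_i$ and $h_i$ are the slope
and the offset from which $A^{(i)}$ and $b^{(i)}$ are built. In (\ref{apriori})
we bound all of $A^{(i)}$ and $b^{(i)}$. The slopes and offsets of our network
are $\gamma_1=1/R\leq1$, $\gamma_2=\gamma$, $h_1=0$ and $h_2=1$, so they satisfy
such a bound as well.
\end{rem}

\noindent\textbf{Proof:}
\emph{1. The trajectories.}
Let $M$ be the largest of the numbers $\|y_0^j\|_\infty$ and
$\|y_T^j\|_\infty$. Theorem \ref{interp} for the initial states and the cube
$[1,2]^d$ yields $a_0,f_0,\varphi_0,P_0$. For the targets and the cube
$[-2,-1]\times[1,2]^{d-1}$ it yields $a_T,f_T,\varphi_T,P_T$. The first two
components of $a_0$ have equal signs and those of $a_T$ have opposite signs.
Hence for each $j$ there is a unique point
$m^j\in\mathbb{R}^2\times\{0\}^{d-2}$ with
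\[
a_0\cdot m^j=a_0\cdot y_0^j,\qquad a_T\cdot m^j=a_T\cdot y_T^j .
\]
Fix a $C^\infty$ function $\theta:\mathbb{R}\to[0,1]$ that is $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. For $i\in\{1,2,3\}$, the function
$\theta_i(t)=\theta(3t/T-i+1)$ passes from $0$ to $1$ during the $i$-th third
of $[0,T]$. Define
\[
y^j(t)=y_0^j+\theta_1(t)\,(m^j-y_0^j)+\theta_3(t)\,(y_T^j-m^j).
\]
This trajectory goes from $y_0^j$ to $m^j$, rests there, and goes on to
$y_T^j$. Thus
\begin{equation}\label{planes}
a_0\cdot y^j(t)=a_0\cdot y_0^j\ \mbox{ for } t\leq\tfrac{2T}{3},\qquad
a_T\cdot y^j(t)=a_T\cdot y_T^j\ \mbox{ for } t\geq\tfrac{T}{3}.
\end{equation}

\emph{2. The control.}
Put
\[
\ell(t,y)=\big(1-\theta_2(t)\big)\,P_0^{-1}\varphi_0(y)
+\theta_2(t)\,P_T^{-1}\varphi_T(y).
\]
The first term vanishes for $t\geq 2T/3$ and the second for $t\leq T/3$. So
(\ref{planes}) and (\ref{lagrange}) give
\[
\ell(t,y^j(t))=e_j\qquad\mbox{for all } t\in[0,T].
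\]
In particular, the trajectories are pairwise disjoint. Let $V(t)$ be the
$d\times N$ matrix with the columns $(y^j)'(t)-Ly^j(t)$, and define
\begin{equation}\label{control}
F(t,y)=V(t)\,\ell(t,y).
\end{equation}
Then $F(t,y^j(t))=(y^j)'(t)-Ly^j(t)$, that is, $y^j$ solves (\ref{ode}). Since
$F$ is Lipschitz continuous in $y$, uniformly in $t$, it is the only solution
that starts at $y_0^j$.

\emph{3. The network for $d_e=2$.}
The map $F^{(1)}(y)=(f_0(y),f_T(y),0,\dots,0)^\top\in\mathbb{R}^d$ is a layer
with two neurons, which we pad with zeros to the width $2d$. The nonzero rows
of $A^{(1)}$ are $a_0^\top/R$ and $a_T^\top/R$, the nonzero entries of $W^{(1)}$
equal $R$, and $b^{(1)}=0$. The $2N$ neurons of the second layer are the
components of $\varphi_0$ and $\varphi_T$. The nonzero entries of $A^{(2)}$
equal $\gamma$, the entries of $b^{(2)}$ are $1-\gamma f_0(y_0^k)$ and
$1-\gamma f_T(y_T^k)$, and the outer matrix is the $d\times 2N$ matrix
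\begin{equation}\label{outer}
W^{(2)}(t)=V(t)\,\Big(\big(1-\theta_2(t)\big)P_0^{-1}\ \Big|\
\theta_2(t)\,P_T^{-1}\Big).
\end{equation}
This network equals (\ref{control}) and has property 2.

Let $K=1+\max_j\|y^j\|_{C^1([0,T])}$. Then $R\leq2dK$, and all constant
parameters have modulus at most $2d(1+\gamma)K$. Since the two inverse matrices
have spectral norm at most $4$, we also have
\[
\|W^{(2)}(t)\|_\infty\leq4\sqrt N\,\|V(t)\|_\infty,\qquad
\|V(t)\|_\infty\leq(1+d\|L\|_\infty)K .
\]
Hence for the norm $\|\cdot\|_\infty$ the bound (\ref{apriori}) holds with
\begin{equation}\label{CN}
C_N=2d(1+\gamma)+4\sqrt N\,(1+d\|L\|_\infty).
\end{equation}
For other norms it follows from the equivalence of norms.

\emph{4. The network for $d_e>2$.}
Let $\rho=2+2\max_t\|V(t)\|_\infty$, and put $F^{(i)}(v)=\rho\tanh(v)$ on
$\mathbb{R}^d$ for $i\geq3$. The inverse function
$\psi(s)=\operatorname{artanh}(s/\rho)$ is smooth on $J=[-\rho/2,\rho/2]$ and
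maps $J$ into $[-1,1]\subset J$. So we can apply $\psi$ exactly $d_e-2$ times
to each entry of $V(t)$ and use the resulting matrix in place of $V(t)$ in
(\ref{outer}). The additional layers undo these applications of $\psi$, hence
the values $F(t,y^j(t))$ are the same as before. Now we have
$\|W^{(2)}(t)\|_\infty\leq4\sqrt N$ and $\rho\leq4(1+d\|L\|_\infty)K$, so the
constant (\ref{CN}) is still valid. \hfill$\Box$

\medskip
The proof is complete. The next three remarks are complements.

\begin{rem}
The chosen trajectories are bounded by the data. The $2\times2$ system for $m^j$
has a determinant of at least $2$, so Cramer's rule gives
$\|m^j\|_\infty\leq4dM$. If we take $\theta$ with $|\theta'|\leq2$, then
$\|y^j\|_{C^1([0,T])}\leq(4+30/T)\,dM$. Thus (\ref{apriori}) also bounds the
controls in terms of the initial states and the targets alone.
\end{rem}

\begin{rem}
Theorem \ref{interp} remains true, with the same proof, for $f(y)=a\cdot y$.
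With this choice (\ref{control}) is a network of depth one and width $2N$.
Hence a single layer with constant inner parameters already gives exact
ensemble controllability.
\end{rem}

\begin{rem}
The construction in \cite{Gugat} also tracks trajectories that are prescribed in
advance, at the price of $2dN$ first-layer neurons with moving biases. Theorem
\ref{main} does not need this, but it has a short verification too. The kernel
of \cite{Gugat} with $h_1=h_2=1$ is
\[
G_0(y,z)=g\Big(\gamma_2\Big[d-\sum_{i=1}^d g\big(\gamma_1(y_i-z_i)\big)\Big]\Big),
\]
where
\[
g(x)=\frac{\tanh(x+1)-\tanh(x-1)}{2\tanh 1}=\frac{1+\cosh2}{\cosh 2x+\cosh2}.
\]
The function $g$ is even and decreases from $1$ to $0$ on $[0,\infty)$. Take
$\gamma_1=1/\Delta$, and take $\gamma_2>0$ with
$g(\gamma_2[1-g(1)])\leq\frac1{2N}$. Then $G_0(z,z)=1$, and
$0<G_0(y,z)\leq\frac1{2N}$ for $\|y-z\|_\infty\geq\Delta$, because in this case
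the bracket in $G_0$ is at least $1-g(1)$.

Let $y^1,\dots,y^N$ be any $C^2$ trajectories that are $\Delta$-separated at
each time, and define $V(t)$ as above. The matrix
$P(t)=(G_0(y^j(t),y^k(t)))_{k,j}$ satisfies $\|P(t)-I\|_2\leq\frac12$. Hence all
$y^j$ solve (\ref{ode}) for
\[
F(t,y)=V(t)P(t)^{-1}\big(G_0(y,y^k(t))\big)_{k=1}^N .
\]
The weights $V(t)P(t)^{-1}$ are continuously differentiable, and their entries
have modulus at most $2\sqrt N\|V(t)\|_\infty$.
\end{rem}

\section{Example: Two states that change places}
\label{sec:exa}

Let $d=N=2$, let $L$ be arbitrary, and consider
\[
y_0^1=y_T^2=\begin{pmatrix}1\\1\end{pmatrix},\qquad
y_0^2=y_T^1=\begin{pmatrix}-1\\-1\end{pmatrix}.
\]
Uniform motion along straight lines would lead to a collision at the time
$T/2$. Both coordinate directions separate the states, so we can work directly
with $a_0=(1,0)^\top$ and $a_T=(0,1)^\top$. Then $m^1=-m^2=(1,-1)^\top$ and
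\[
y^1(t)=-y^2(t)=\begin{pmatrix}1-2\theta_3(t)\\1-2\theta_1(t)\end{pmatrix}.
\]
The two states travel along opposite sides of the square $[-1,1]^2$. The columns
of $V(t)$ are $v(t)$ and $-v(t)$, where $v=(y^1)'-Ly^1$. Therefore only the
difference of the two Lagrange functions enters (\ref{control}), and we may
replace it by any function with the same values $\pm1$ on the two lines. With
$\eta(s)=\tanh(\tanh s)/\tanh(\tanh1)$ we obtain the network of depth two
\[
F(t,y)=\Big[\big(1-\theta_2(t)\big)\,\eta(y_1)-\theta_2(t)\,\eta(y_2)\Big]\,v(t).
\]
The bracket equals $1$ along $y^1$ and $-1$ along $y^2$. So both trajectories
solve (\ref{ode}), and the states have changed places at the time $T$.

\section{Conclusion}

The exact ensemble controllability theorem of \cite{Gugat} follows from the
single formula (\ref{control}), which involves two directions and two constant
matrices. The argument covers the plane without any further assumption, and by
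(\ref{const}) and (\ref{CN}) the constant in the a priori bound is of the order
$dN^3/\Delta+\sqrt N(1+d\|L\|_\infty)$. Both the planar case and the dependence
of the constant on $N$ and $d$ are raised in the conclusion of \cite{Gugat}.

We do not claim that this order or the width $2N$ is optimal. It would be
interesting to find the smallest width that permits a bound of the form
(\ref{apriori}) when only the outer weights depend on time.

\end{document}
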